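# Random Logic Programs: The Last Inconsistent Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program that grows one rule at a time can lose and regain its answer sets. This paper determines when that stops for random negative two-literal programs without contradiction rules. If the $n(n-1)$ rules on $n$ atoms are added in uniformly random order, then with high probability the last program without an answer set has $(1+o(1))\,n\ln n\,(\ln\ln n)^2$ rules. Equivalently, this is the size of the last digraph without a kernel in the random digraph process. The proof rests on a large deviation estimate. When rules are chosen independently, and the expected number of rules per atom tends to infinity but is $O(\ln n(\ln\ln n)^2)$, the probability of inconsistency is $e^{-(1+o(1))E}$, where $E$ is the expected number of answer sets.

## 1 Introduction

When random clauses are added to a formula one by one, the formula becomes unsatisfiable at some step and remains so. Answer set programming behaves differently, since a new rule can both destroy and create answer sets. Consider the rules $u\leftarrow \mathit{not}\ v$ with $u\ne v$. The empty program is consistent, and so is the program containing all these rules. In between, consistency can change repeatedly. We ask: *when does a growing random program become consistent for good?*

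Earlier work examines a random program at one given density. The answer sets of these programs correspond to the kernels of a digraph (Marek and Truszczyński 1991). Fernandez de la Vega (1990) and Tomescu (1990) proved that dense random digraphs have kernels with high probability. Namasivayam and Truszczyński (2009) studied the consistency of sparse and dense two-literal programs, and Wen et al. (2016) established a phase transition for programs with quadratically many rules.

Wang, Wen and Mu (2014) introduced the linear model and found the limit of the expected number $E$ of answer sets. Under an independence assumption, which they note is false in general, they estimated the probability of consistency as $1-e^{-E}$. Their experiments led them to replace this by $1-e^{-\gamma E}$ with $\gamma\approx0.5$. Marcus et al. (2026) studied the same objects, with loops allowed, as fixed points of inhibitory Boolean networks of constant mean degree. They computed two moments of the number of fixed points, found its distribution in the frozen phase, and described how fixed points form clusters.

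These results do not locate the last inconsistent program. A growing program has so many chances to fail that we must determine where the probability of inconsistency is about $1/n$, and must also control it at every higher density. Our contributions, all for programs without contradiction rules, are as follows.

1. We prove that the last inconsistent program has $(1+o(1))\,n\ln n(\ln\ln n)^2$ rules with high probability (Theorem 1). In contrast, any single superlinear density already gives consistency with high probability.
2. We find the exponential rate of the probability of inconsistency when the number of rules per atom tends to infinity and is $O(\ln n(\ln\ln n)^2)$. Above this range the probability is smaller than every power of $1/n$ (Theorem 2). No independence assumption is used.
3. We deduce that the factor $\gamma$ tends to $1$ as the density constant of the linear model grows (Corollary 1).

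Section 2 translates answer sets into kernels. Section 3 states and proves the main results, and Section 4 concludes. The technical estimates are proved in the Appendix.

## 2 Answer Sets and Kernels

Let $A_n$ be a set of $n$ atoms. A *pure rule* has the form $u\leftarrow\mathit{not}\ v$ with $u\neq v$, and in this paper a *program* is a set of pure rules. A set $S\subseteq A_n$ is an *answer set* of $P$ if it consists exactly of the atoms $u$ for which $P$ has a rule $u\leftarrow\mathit{not}\ v$ with $v\notin S$. We write $\mathsf{AS}(P)$ for the collection of answer sets, and call $P$ *consistent* if this collection is nonempty.

We identify the rule $u\leftarrow\mathit{not}\ v$ with the arc $(u,v)$, which has *origin* $u$ and *target* $v$. A set $K$ is *independent* if it contains no arc. A *defect* of $K$ is an atom outside $K$ with no arc into $K$, and $\operatorname{def}(K)$ is the set of defects. A *kernel* is an independent set without defects. The following known fact is immediate.

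**Proposition 1.** *$S$ is an answer set if and only if $A_n\setminus S$ is a kernel.*

Two observations will be used often. First, when arcs are chosen independently and we condition on some given sets being kernels, the out-neighbourhoods of different atoms remain independent. Second, the independence and the defects of $K$ depend only on arcs with target in $K$.

Call a nonempty set $\Delta\subseteq\operatorname{def}(K)$ *flexible* for $K$ if no arc goes from $K$ to $\Delta$, every atom of $\Delta$ has an arc into $\Delta$, and every other defect of $K$ has at least two arcs into $\Delta$.

**Proposition 2.** *If two or more distinct kernels have intersection $K$ and union $K\cup\Delta$, with $\Delta\cap K=\emptyset$, then $\Delta$ is flexible for $K$.*

*Proof.* An atom of $\Delta$ lies in one of the kernels, so no arc joins it to $K$ in either direction. It lies outside another, so it has an arc into $\Delta$. Any other defect of $K$ has an arc into each of the kernels, and no atom of $\Delta$ belongs to them all. ∎

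## 3 Growing Programs and Their Consistency

**Definition 1.** Order the $n(n-1)$ pure rules uniformly at random. Let $T_n$ be the largest $i$ such that the first $i$ rules form an inconsistent program, with $T_n=0$ if there is no such $i$.

**Theorem 1.** *As $n\to\infty$,*
$$\frac{T_n}{n\ln n\,(\ln\ln n)^2}\longrightarrow1\quad\text{in probability.}$$

In the model $\mathsf L(N2,c_1,0)$ of Wang et al. (2014), each pure rule is present independently with probability $c_1/n$. We allow $c_1<n$ to depend on $n$.

**Theorem 2.** *Let $P$ be generated under $\mathsf L(N2,c_1,0)$ with $c_1\to\infty$, and let $\alpha\ln\alpha=c_1$.*

*(a) If $c_1=O(\ln n(\ln\ln n)^2)$, then $E|\mathsf{AS}(P)|\sim\alpha/(1+\ln\alpha)$ and*
$$\Pr(P\text{ is inconsistent})=\exp\big(-(1+o(1))\,E|\mathsf{AS}(P)|\big).$$

*(b) If $c_1/(\ln n(\ln\ln n)^2)\to\infty$, then $\Pr(P\text{ is inconsistent})\le n^{-\omega(1)}$.*

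Before giving the proofs, we apply Theorem 2 to constant densities.

**Corollary 1.** *Under $\mathsf L(N2,c_1,0)$, define $\gamma=\gamma(c_1,n)$ by $\Pr(P\text{ is consistent})=1-e^{-\gamma E|\mathsf{AS}(P)|}$. Then $\lim_{c_1\to\infty}\limsup_{n\to\infty}|\gamma-1|=0$.*

*Proof.* Otherwise $|\gamma-1|$ stays away from zero along a sequence with $c_1\to\infty$ and $n\ge e^{c_1}$, contrary to Theorem 2(a). ∎

We first outline the proofs. The number of independent sets with moderately many defects is much more concentrated than the number of kernels (Proposition 4). Deleting a few arcs turns a kernel into such a set and seldom affects distant kernels. Double counting these deletions compares the probabilities of having $i$ and $i-1$ clusters of kernels (Propositions 5 and 6). This comparison is in the spirit of the Chen–Stein method (Barbour et al. 1992), and the cluster picture is that of Marcus et al. (2026). Dense programs are treated separately (Proposition 7).

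**Notation.** Give the arcs independent exponential arrival times of mean $1$, and let $D_t$ be the digraph at time $t$. Put $q=e^{-t}$, $p=1-q$ and $\sigma=e^t-1$. Define
$$\lambda e^\lambda=nt,\qquad \rho=e^{-\lambda},\qquad k=\rho n=\lambda/t,\qquad \mu=\frac{e^\lambda}{1+\lambda},$$
so that $q^k=\rho$. Until Proposition 7, and in the Appendix, we assume
$$nt\to\infty,\qquad t\le n^{-1/10}. \tag{1}$$
All estimates hold for large $n$ along arbitrary sequences of parameters, and hence uniformly. The letters $c,C$ denote positive constants. Set
$$m=\min(\mu,\ln n),\qquad w=\frac{\sqrt{km}}{\lambda^{3/4}},\qquad y_0=\frac2{tm},\qquad L=m(\ln m)^{1/4}.$$
Then
$$\ln m\le\lambda\le m,\qquad m\rho\le1/\lambda,\qquad k\ge n^{1/10},\qquad \lambda w/k\le n^{-1/30},\qquad Lm\rho^2\to0.$$
A quantity is *negligible* if it is at most $e^{-\omega(m)}$. Multiplication by $e^{O(m)}$, and in particular by fixed powers of $\mu$ or $1/\rho$, preserves negligibility.

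A set $K$ is *regular* if $\big||K|-k\big|\le w$. In that case $q^{|K|}\sim\rho$. Two regular sets are *far* if they share at most $y_0$ atoms. Let $\mathcal M_j$ be the family of regular independent sets of $D_t$ with exactly $j$ defects. Let $N=|\mathcal M_0|$, and let $X$ be the largest size of a pairwise far subfamily of $\mathcal M_0$. Lemmas 1 and 3 give
$$EN\sim\mu,\qquad EN^2=O(\rho^{-2}). \tag{2}$$

Finally, choose an earlier time $s\in[0,t)$, and put $\sigma_0=e^{t-s}-1$ and $Q=\sigma_0k^2$. We assume that $Q$ exceeds some fixed positive power of $n$. This holds for $s=0$, when $Q\sim\lambda k$. An arc is *fresh* if it arrived during $(s,t]$. For a kernel $K$, let $\operatorname{Sole}(K)$ be the set of fresh arcs that are the only arc from their origin into $K$.

The next two propositions are proved in the Appendix.

**Proposition 3.** *There is an event $\mathcal G$, determined by $D_s$ and $D_t$, with $\Pr(\mathcal G^c)\le e^{-cm\sqrt{\ln m}}$, on which the following hold.*

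*(a) Every kernel satisfies $\big||K|-k\big|\le w/2$. All in-degrees and out-degrees are at most $2np+\ln^3n$.*

*(b) The kernels fall into $X$ clusters. Kernels in different clusters are far, and the members of one cluster agree outside a set of at most $\ln n$ atoms.*

*(c) Every kernel satisfies $\big||\operatorname{Sole}(K)|-Q\big|\le Q/\ln^4n$. If $K,K'$ are far kernels, at most $C\rho Q+\ln^3n$ arcs of $\operatorname{Sole}(K)$ have their origin in $K'$.*

*(d) Let $\mathcal F$ be a pairwise far family of kernels, and let $\Lambda\ge1$ satisfy $\Lambda|\mathcal F|=O(m)$. Let $\operatorname{load}(v)$ count the members of $\mathcal F$ containing $v$, and let $\operatorname{kill}(a)$ count the members $F$ with $a\in\operatorname{Sole}(F)$. Then*
$$\max_v\Lambda^{\operatorname{load}(v)}\le n^{o(1)},\qquad \sum_v\Lambda^{\operatorname{load}(v)}=O(n).$$
*If $K$ is a kernel far from all members of $\mathcal F$, then*
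$$\sum_{a\in\operatorname{Sole}(K)}\big(\Lambda^{\operatorname{kill}(a)}-1\big)\le O(m\rho^2Q)+n^{o(1)}.$$
*If $K'$ is another such kernel, far from $K$, then $\sum_{v\in K\cap K'}\Lambda^{\operatorname{load}(v)}\le O(\rho k)+n^{o(1)}$.*

Put $\omega_j=e^{-L}L^j/j!$ for $L/2\le j\le2L$. These weights sum to $1-o(1)$. Define
$$Y=\sum_{L/2\le j\le 2L}\omega_j\,\frac{j!}{k^j}\,|\mathcal M_j|.$$

**Proposition 4.** *Outside an event of negligible probability, $Y=(1+o(1))\mu$. Also, $EY^2=O(\rho^{-2})$.*

**Moves.** Given the history up to time $s$, the arcs absent at that time are independently fresh with odds $\sigma_0$. We write $\Pr(D)$ for the probability of an outcome, leaving the averaging over the history implicit.

For $j\le\ln^3n$, a *$j$-move* is a triple $(D,K,S)$, where $K$ is a regular kernel of $D$ and $S$ is a $j$-subset of $\operatorname{Sole}(K)$. Its *mass* is $\Pr(D)\,j!/Q^j$. Deleting $S$ gives $K$ exactly $j$ defects and divides the probability by $\sigma_0^j$. Conversely, $j$ defects can be repaired in $|K|^j$ ways. Hence, for every $f\ge0$,
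$$\sum_{j\text{-moves}}\text{mass}\cdot f(D-S,K)=(1+o(1))\frac{j!}{k^j}\,E\sum_{K\in\mathcal M_j}f(D_t,K). \tag{3}$$

For $D\in\mathcal G$, the $j$-moves with a given $K$ have total mass $(1+o(1))\Pr(D)$. The $j$-moves with $D\notin\mathcal G$ have negligible total mass. Indeed, those with $|\operatorname{Sole}(K)|\le Q+Q/\ln^4n$ contribute at most $2E[N1_{\mathcal G^c}]$, which is negligible by (2) and Cauchy–Schwarz. The others contribute at most $2\mu n^je^{-Q/\ln^9n}$, by (10) in the Appendix.

**Proposition 5.** *Assume (1). For all fixed $\varepsilon,A>0$ and large $n$,*
$$\Pr(D_t\text{ has no kernel})\le e^{-(1-\varepsilon)\mu}+e^{-Am}.$$

*Proof.* Take $s=0$. Fix a small $\theta_0>0$ and a large $A'$. For $\theta\in[\theta_0,1-\theta_0]$ put
$$\Phi(\theta)=E\theta^X,\qquad\Psi(\theta)=E[N\theta^{X-1}1_{\mathcal G}].$$
Write $\mathcal E$ for any error that is at most $C\mu(1-\theta_0)^{A'm}$ plus a negligible term.

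Fix $D\in\mathcal G$ and a kernel $K$. Let $\mathcal F$ contain one member from each of $\min(X-1,\lceil A'm\rceil)$ other clusters. For any move $(D,K,S)$,
$$\theta^{X(D-S)}\le\theta^{|\mathcal F|}\prod_{a\in S}\theta^{-\operatorname{kill}(a)}.$$
By Maclaurin's inequality and Proposition 3(d), the product has average at most $(1+O(m\rho^2)+n^{o(1)}/Q)^j$ over the $j$-sets $S$. This is $1+o(1)$ for $j\le2L$. Apply (3), sum with weights $\omega_j$, and use Proposition 4 to obtain
$$\mu\Phi\le(1+o(1))\Psi+\mathcal E. \tag{4}$$

We now show that clusters with several members contribute little to $\Psi$. Let $X[U]$ be defined like $X$, using only kernels disjoint from $U$. Repeat the argument above with an extra factor $\theta^{-\operatorname{load}(u)}$ for each origin $u$ of an arc in $S$. The arcs of $\operatorname{Sole}(K)$ have distinct origins, so $\theta^{-100\operatorname{load}(u)}$ has average $O(n/Q)=O(1/\rho)$ over them. Hölder's inequality gives, for $1\le j\le\ln^3n$,
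$$\frac{j!}{k^j}E\sum_{K\in\mathcal M_j}\theta^{X[\operatorname{def}(K)]}\le(C\rho^{-1/100})^j(\Psi+\mathcal E). \tag{5}$$
For larger $j$, the left side is at most $2^{j+1}\mu$ by Lemma 1.

On $\mathcal G$, the number $N-X$ is at most the number of pairs of distinct kernels in a common cluster. By Proposition 2, such a pair is specified by its intersection $K\in\mathcal M_j$, a flexible set $\Delta$ of size at most $\ln n$, and one of at most $2^j$ subsets of $\Delta$. Given $K$ and its defects, $X[\operatorname{def}(K)]$ depends only on arcs with target outside $\operatorname{def}(K)$. Lemma 4 and (5) therefore give
$$E[(N-X)\theta^X1_{\mathcal G}]\le\sum_{j\ge1}(2\rho^{1/20})^j\,\frac{j!}{k^j}E\sum_{K\in\mathcal M_j}\theta^{X[\operatorname{def}(K)]}\le o(\Psi)+\mathcal E.$$
Thus $\Psi\le(1+o(1))\Phi'+\mathcal E$. With (4), this yields $\Phi'\ge(1-o(1))\mu\Phi-\mathcal E$ on $[\theta_0,1-\theta_0]$. Integrating and using $\Phi\le1$,
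$$\Pr(X=0)\le\Phi(\theta_0)\le e^{-(1-2\theta_0-o(1))\mu}+\mathcal E.$$
Choose $\theta_0<\varepsilon/2$, and then choose $A'$ large. ∎

The lower bound allows us to impose an event from the past, which is needed for Theorem 1.

**Proposition 6.** *Suppose that $\mu\to\infty$, $\mu=O(\ln n)$ and $Q\ge n^\varepsilon$ for a fixed $\varepsilon>0$. If an event $\mathcal H$ is determined by time $s$ and $\Pr(\mathcal H)\ge\varepsilon$, then*
$$\Pr(\mathcal H\text{ holds and }D_t\text{ has no kernel})\ge e^{-(1+o(1))\mu}.$$

*Proof.* Here $\mu=O(m)$, and both $np$ and $1/\rho$ are at most $\ln^2n$. Put $\pi_i=\Pr(\mathcal H\cap\mathcal G\cap\{X=i\})$ and $I=\lceil3\mu/\varepsilon\rceil$. Markov's inequality gives $\sum_{i\le I}\pi_i\ge\varepsilon/2$.

Fix $\varepsilon'\in(0,1)$ and let $\tilde\mu=(1+\varepsilon')\mu$. Define $z_i=\tilde\mu^i/i!$ for $i\le I$, and $z_i=2^{i-I}z_I$ for $i>I$. Choose $i$ to maximize $\pi_i/z_i$. The maximum is at least $\varepsilon e^{-\tilde\mu}/2$, so it suffices to prove that $i=0$.

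Suppose that $i\ge1$. All the numbers $z_x$ are at least $e^{-O(m)}$, so $\pi_i\ge e^{-O(m)}$. They double beyond $I$, so $i=O(m)$. Choose an integer $x_0=O(m)$ with $x_0\ge2\max(i,I)$. Maximality gives
$$\tilde\mu\,\pi_{i-1}\le i\pi_i,\qquad \pi_x\le\pi_i\,\frac{(2x_0)^{x-i}\,i!}{x!}\le\pi_i\Big(\frac{2ex_0}{x}\Big)^{x-i}\quad(i\le x\le x_0). \tag{6}$$

For every outcome in $\mathcal G$, select a representative of each cluster. Consider the $j$-moves with $D\in\mathcal H\cap\mathcal G$, $X(D)=i$ and $K$ a representative, and weight them by $\omega_j$. Their total mass is $(1+o(1))i\pi_i$. By (3) and Proposition 4, those with $D-S\in\mathcal G$ and $X(D-S)=i-1$ have mass at most $(1+o(1))\mu\pi_{i-1}$ plus a negligible term. This contradicts (6) once we show that the other moves have mass $o(i\pi_i)$. Each of them falls under one of four cases.

*Case 1: $D-S\notin\mathcal G$.* The mass is at most $2E[Y1_{\mathcal G^c}]$, which is negligible.

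*Case 2: $D-S$ has a regular kernel that is not far from $K$.* By (3) and Lemma 2, the mass is negligible, since $j\ge L/2$.

*Case 3: $S$ meets $\operatorname{Sole}(K'')$ for another representative $K''$.* By Proposition 3(d), this accounts for a fraction $O(Lm\rho^2)+n^{o(1)}/Q=o(1)$ of the moves.

*Case 4: none of the above holds, and $D-S$ has a kernel $K'$, far from $K$, that is not a kernel of $D$.* Let $S'$ consist of the $l\ge1$ arcs of $S$ lying inside $K'$. Then $K'$ is already a kernel of $D-S'$. A given $S'$ lies in a fraction at most $(3L/Q)^l$ of the sets $S$. Fix one $K'$ for each triple $(D,K,S')$ that occurs.

Replace each arc $(u,b)\in S'$ by a fresh arc $a^*=(u,b^*)$, where $b^*\in K$ lies outside $K'$ and outside the other representatives. Since $iy_0=o(k)$, there are at least $(k/2)^l$ choices. Each resulting outcome $D^*$ lies in $\mathcal H$ and has the same probability as $D$. Its kernels include $K'$ and all $i$ representatives of $D$. The mass in Case 4 is therefore at most
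$$2\sum_{D^*}\Pr(D^*)\sum_{l\ge1}\Big(\frac{6L}{Qk}\Big)^l\,\#\{(D,K,S')\text{ leading to }D^*:\ |S'|=l\}. \tag{7}$$

The count in (7) is at most $N(D^*)(2Q)^l(2k)^l/l!$, because the replacement preserves $|\operatorname{Sole}(K)|$. So the outcomes $D^*\notin\mathcal G$ contribute at most $e^{O(L)}E[N1_{\mathcal G^c}]$. This is negligible since $L=o(m\sqrt{\ln m})$.

Now let $D^*\in\mathcal G$ have $x\ge i$ clusters, and put $x'=\min(x,x_0)$. There are at most $x^2$ choices for the clusters of $K$ and $K'$. These choices and the $l$ pairs $(a^*,b)$ determine $D$ and $S'$. They also determine $K$, as only one representative of $D$ can belong to the chosen cluster.

Let $\mathcal F$ consist of the representatives of $x'-2$ other clusters of $D^*$. Since $X(D)=i$, at least $x'-i-1$ of them are not kernels of $D$. Hence the $l$ pairs satisfy
$$\sum\big(\operatorname{kill}(a^*)+\operatorname{load}(b)\big)\ge x'-i-1.$$
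Let $K_1,K_2$ represent the two chosen clusters. By Proposition 3(a,b), apart from $n^{o(1)}$ exceptional arcs and atoms, $a^*$ belongs to $\operatorname{Sole}(K_1)$ and starts in $K_2$, while $b\in K_1\cap K_2$. If $\Lambda\geq1$ and $\Lambda x'=O(m)$, parts (c) and (d) thus bound the sum of $\Lambda^{\operatorname{kill}(a^*)+\operatorname{load}(b)}$ over all possible pairs by $O(\rho Q)\cdot O(\rho k)$. Summing over $l$, we find that $D^*$ contributes to (7) at most
$$O(L\rho^2)\,x^2\,\Lambda^{-(x'-i-1)}\Pr(D^*).$$

For $x\le x_0$, take $\Lambda=20x_0/x$. By (6), the total is at most
$$O(L\rho^2)\,\pi_i\sum_{x\ge i}x\,x_0\,(e/10)^{x-i}=O(Lm\rho^2)\,i\pi_i=o(i\pi_i).$$
For $x>x_0$, take $\Lambda$ to be a large constant. By (2), the total is $O(L)\Lambda^{1-x_0/2}=o(\pi_i)$. ∎

**Proposition 7.** *Uniformly for $t\ge n^{-1/10}$, we have $\Pr(D_t\text{ has no kernel})\le e^{-c\ln^2n}$.*

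*Proof.* Put $\beta=\frac14\ln n$. Let $\ell$ be the least positive integer with $y:=nq^\ell\le\ell+\beta$. Then $\ell\le n^{0.11}$. The expected number of kernels of size $\ell$ is
$$\mu_\ell=\binom n\ell q^{\ell(\ell-1)}(1-q^\ell)^{n-\ell}\ge(1-o(1))\frac{(y/q)^\ell e^{-y}}{\ell!}.$$
If $\ell=1$ or $y\ge\ell$, the identity $(y/q)^\ell=ny^{\ell-1}$ gives $\mu_\ell\ge cn^{3/4}\ell^{-3/2}$. Otherwise $y<\ell$ and $y/q>\ell-1+\beta$, so
$$\mu_\ell\ge c\,\ell^{-1/2}\big(1+(\beta-1)/\ell\big)^\ell.$$
The last factor is at least $c\beta^2$ for $2\le\ell\le4$, at least $c\beta^5$ for $5\le\ell\le\beta^2$, and at least $cn^{1/4}$ for $\ell>\beta^2$. In every case, $\mu_\ell\ge c\ell\ln^2n$.

Condition on a given $\ell$-set being a kernel. By the exact formula (8) with $j=0$, the expected number of kernels of size $\ell$ with $d$ atoms outside it is at most $\binom\ell dq^{d(\ell-d-1)}$. For $d=\ell-1$ this equals $\ell$. For $1\le d\le\ell-2$ it is at most $(\ell q^{\ell/4})^{\min(d,\ell-d)}$, and these terms sum to $o(1)$.

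Apply Suen's inequality, joining two $\ell$-sets when they intersect. Its parameters satisfy $\bar\Delta\le\ell\mu_\ell$ and $\bar\delta\le\mu_\ell\ell^2/n$, which gives the claim. ∎

We can now prove the two theorems. For fixed $x>0$, let $t(x)$ be the time at which $\mu=x\ln n$. Then $\lambda\sim\ln\ln n$ and
$$n\,t(x)=\lambda(1+\lambda)\mu\sim x\ln n\,(\ln\ln n)^2.$$

*Proof of Theorem 2.* Take $t=-\ln(1-c_1/n)$. In part (a), $\mu\sim\alpha/(1+\ln\alpha)$ and $\mu=O(m)$. Apply Lemma 1, Proposition 5, and Proposition 6 with $s=0$. In part (b), $\mu/\ln n\to\infty$, and Propositions 5 and 7 apply. ∎

*Proof of Theorem 1.* The arrival times order the rules uniformly. At any given time $t\sim t(x)$, the number of rules is $(x+o(1))\,n\ln n(\ln\ln n)^2$ with high probability. Fix $\varepsilon\in(0,1)$.

For the upper bound, note that the complete digraph has a kernel and is reached by time $3\ln n$ with high probability. Every state without a kernel is ended by an arrival, and arrivals occur at rate at most $n^2$. The expected number of such arrivals between times $t(1+\varepsilon)$ and $3\ln n$ is therefore at most
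$$n^2\int_{t(1+\varepsilon)}^{3\ln n}\Pr(D_t\text{ has no kernel})\,dt.$$
By Propositions 5 and 7, the integrand is at most $n^{-1-\varepsilon/2}$ up to time $t(4)=n^{-1+o(1)}$, and at most $n^{-3}$ afterwards. So this expectation tends to zero.

For the lower bound, put $t_i=t(1-\varepsilon)+i\,n^{-2+\varepsilon/2}$ for $0\le i\le J=\lfloor n^{1-\varepsilon/2}\rfloor$. All these times are asymptotic to $t(1-\varepsilon)$. With $s=t_{i-1}$ and $t=t_i$, we have $\mu\sim(1-\varepsilon)\ln n$ and $Q\ge n^{\varepsilon/3}$.

Let $\mathcal H_i$ be the event that $D_{t_0},\dots,D_{t_i}$ all have kernels. If $\Pr(\mathcal H_J)$ stayed away from zero along a subsequence, Proposition 6 would give
$$\Pr(\mathcal H_{i-1}\setminus\mathcal H_i)\ge n^{-1+\varepsilon-o(1)}\qquad(1\le i\le J).$$
These events are disjoint, yet their probabilities would sum to more than $1$. Hence $\Pr(\mathcal H_J)\to0$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

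## 4 Conclusion

A random program built from pure negative two-literal rules becomes permanently consistent when its expected number of answer sets reaches $(1+o(1))\ln n$. The independence estimate of Wang et al. (2014) has the correct exponent in the range that decides this question.

Two problems remain open here. One is to find the lower-order terms and the limiting distribution of $T_n$. The other is to allow contradiction rules $u\leftarrow\mathit{not}\ u$ to arrive as well.

## Appendix

### A.1 Basics of probability

1. *Chernoff bounds.* If $B$ is a sum of independent indicators with mean $\nu$, then $\Pr(|B-\nu|\ge x)\le2e^{-x^2/(3\nu)}$ for $0\le x\le\nu$, and $\Pr(B\ge2\nu+x)\le2^{-x}$.
2. *Maclaurin's inequality.* For a list of nonnegative numbers, the average product over $j$-subsets is at most the $j$-th power of the mean.
3. *Suen's inequality* (Janson 1998). Let indicators $I_i$ be indexed by the vertices of a graph, and suppose that disjoint subfamilies with no edge between them are independent. Put $\bar\mu=\sum EI_i$, $\bar\Delta=\sum_{\text{edges }ij}EI_iI_j$ and $\bar\delta=\max_i\sum_{j\sim i}EI_j$. Then
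$$\Pr\Big(\sum I_i=0\Big)\le\exp\Big(-\min\Big(\frac{\bar\mu^2}{8\bar\Delta},\frac{\bar\mu}{6\bar\delta},\frac{\bar\mu}2\Big)\Big).$$

### A.2 Lemmas on sizes and overlaps

The first lemma extends the expectation computed by Wang et al. (2014) to growing densities.

**Lemma 1.** *We have $EN\sim\mu$, and $E|\mathcal M_j|\le2\mu(2k)^j/j!$ for all $j$. The expected number of kernels with $\big||K|-k\big|>w/2$ is at most $e^{-cm\sqrt\lambda}$.*

*Proof.* The expected number of kernels of size $\ell$ is $\mu_\ell=q^{-\ell}\Pr(\operatorname{Bin}(n,q^\ell)=\ell)$. For $\ell=k+x$ with $|x|\le w$, we have $\ell-nq^\ell=(1+\lambda)x+O(\ln^2n)$. Stirling's formula gives
$$\mu_\ell=\frac{1+o(1)}{\rho\sqrt{2\pi k}}\exp\Big(-(1+o(1))\frac{(1+\lambda)^2x^2}{2k}\Big).$$
Summation yields $EN\sim\mu$. Requiring exactly $j$ defects multiplies $\mu_\ell$ by $\binom{n-\ell}j(q^\ell/(1-q^\ell))^j\le(2k)^j/j!$.

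For the tails, take independent uniform variables $U_v\in[0,1]$. The count $\#\{v:U_v\le q^\ell\}$ is nonincreasing in $\ell$, so it equals $\ell$ for at most one $\ell$. If this $\ell$ exceeds $k+w/2$, then the count at $k+w/2$ exceeds its mean by at least $\lambda w/3$. The lower tail is symmetric. By Chernoff's bound, the exceptional sizes $\ell\le2k$ contribute at most $4\rho^{-2}e^{-cm\sqrt\lambda}$, and $\lambda=o(m\sqrt\lambda)$. For $\ell>2k$, use $\mu_\ell\le(enq^{\ell-1}/\ell)^\ell\le(2\rho)^\ell$. ∎

**Lemma 2.** *Let $0\le j\le2L$, and condition on a regular set $K'$ being a kernel. The expected number of $K\in\mathcal M_j$ that are not far from $K'$ and satisfy $|K\setminus K'|=d$, $|K'\setminus K|=d'$ is at most*
$$\frac C\rho\,\frac{k^j}{j!}\Big(e^{-c\lambda\max(d,d',j)}+e^{-n^{0.08}}\Big).$$

*Proof.* Put $y=|K'|-d'$ and $\ell=y+d$. Let
$$B_1\sim\operatorname{Bin}(|K'|,1-q^d),\qquad B_2\sim\operatorname{Bin}\Big(n-|K'|,\ \frac{q^\ell(1-q^{d'})}{1-q^{|K'|}}\Big).$$
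The atoms with no arc into $K$ must be exactly those of $K\cup\operatorname{def}(K)$. Choose this set first, and then choose $j_1$ defects inside $K'$ and $j_2$ outside. The expected number of independent sets with the stated parameters is
$$q^{-d}\sum_{j_1+j_2=j}\Pr(B_1=d'-j_1)\Pr(B_2=d+j_2)\binom{y+j_1}{j_1}\binom{d+j_2}{j_2}. \tag{8}$$
The factor $q^{-d}$ accounts for the absence of loops. This identity holds for all times and sizes.

In our range, $q^{-d}\le2/\rho$, and the products of binomial coefficients sum to $\binom{\ell+j+1}j\le2k^j/j!$. Put $x=\max(d,d')$.

If $x<j/2$, only terms with $j_1<j/2$ occur. Their sum is at most $(C\sqrt k)^j\le n^{-j/30}k^j/j!$.

If $j/2\le x\le1/t$, then $EB_1\ge\lambda d/2$ and $EB_2\ge\lambda d'/2$. One of the two variables has mean at least $\lambda x/2$ and must take a value at most $3x$. This has probability at most $2e^{-c\lambda x}$.

If $x>1/t$, then $d\ge1/(2t)$, so $y_0<y\le\ell-1/(2t)$. The variable $|K'|-B_1$ must be at least $y$. Its mean $|K'|q^{\ell-y}$ is convex in $y$, and is at most $0.7y$ at both ends of this interval, since $\rho k\le y_0/2$ and $e^{-1/2}<0.7$. The probability is therefore at most $2e^{-cy_0}\le e^{-n^{0.08}}$. ∎

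Put $\kappa=\lceil m/\sqrt{\ln m}\rceil$. Then $\kappa=o(m)$ and $\kappa\lambda/m\to\infty$.

**Lemma 3.** *Let $i\le\kappa$, and let $f\ge0$ be a function of $i$ sets that is increasing in each. Let $\mathbf B_1,\dots,\mathbf B_i$ be independent random sets, each containing every atom independently with probability $2\rho$. Summing over ordered tuples of pairwise far regular kernels,*
$$E\sum f(K_1,\dots,K_i)\le(2/\rho)^i\,Ef(\mathbf B_1,\dots,\mathbf B_i).$$
*Moreover, $EN^2=O(\rho^{-2})$.*

*Proof.* Condition on $K_1,\dots,K_{i-1}$ being kernels. Let $\mathcal K$ be the family of regular sets far from all of them. For an atom $v$, let $F_v$ be the union of those $K_l$ that contain $v$. Let $h_v(K)$ be the probability that a $p$-random subset of $A_n\setminus(F_v\cup K)$ meets every $K_l$ not containing $v$. Define
$$r_v(K)=q^{|K\setminus F_v|}\,h_v(K)/h_v(\emptyset).$$
The conditional probability that $v$ has no arc into $K$ equals $r_v(K)$ if $v\notin K$, and is at most $r_v(K)/q$ otherwise. Since $t\kappa y_0=o(1)$, every $K\in\mathcal K$ satisfies $r_v(K)\le q^{|K\setminus F_v|}\le2\rho$ and $h_v(K)\ge1-2\kappa\rho$.

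Let $K,K'\in\mathcal K$ with $|K'|\ge|K|$, and put $d=|K'\setminus K|\ge|K\setminus K'|$. Then
$$q^{|K'\setminus F_v|}-q^{|K\setminus F_v|}\le2\rho td\,1_{F_v\ne\emptyset},$$
$$h_v(K')-h_v(K)\le h_v(K\cap K')-h_v(K)\le dp\,(1-h_v(K)).$$
Consequently,
$$r_v(K')\le r_v(K)+\gamma_vd,\qquad \gamma_v=C\rho t\,(1_{F_v\neq\emptyset}+\kappa\rho),\qquad\sum_v\gamma_v=O(\kappa\lambda\rho)=o(1). \tag{9}$$

Take independent uniform variables $U_v\in[0,1]$, and call $K\in\mathcal K$ *fixed* if $K=\{v:U_v\le r_v(K)\}$. The conditional probability that $K$ is a kernel is at most $q^{-|K|}\Pr(K\text{ is fixed})$.

Suppose that $K$ is fixed. By (9), another fixed set of at least the same size requires, for some $d\ge1$, at least $d$ atoms outside $K$ with $U_v\le r_v(K)+\gamma_vd$. This has conditional probability at most $\sum_{d\ge1}(2d\sum_v\gamma_v)^d/d!=o(1)$.

The events "$K$ is the unique largest fixed set" are disjoint, and every fixed set lies inside $\mathbf B_i=\{v:U_v\le2\rho\}$. We may therefore replace the sum over $K_i$ by $2/\rho$ times the expectation over $\mathbf B_i$. Iteration proves the inequality.

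For $EN^2$, use this inequality for far pairs and Lemma 2 with $j=0$ for the other pairs. ∎

**Lemma 4.** *Condition on $K\in\mathcal M_j$ with $\operatorname{def}(K)=U$, and on all arcs with target outside $U$. The expected number of flexible sets for $K$ of size at most $3\ln n$ is at most $\rho^{j/20}j!/k^j$.*

*Proof.* A given $d$-subset of $U$ is flexible with probability at most $(2\rho)^d(dp)^d(dp)^{2(j-d)}$. The sum over subsets is at most $(jp)^j(2\rho+3p\ln n)^j$. Now use $j^j\le e^jj!$, $kp\le\lambda$ and $e\lambda(2\rho+3p\ln n)\le\rho^{1/20}$. ∎

*Proof of Proposition 3.* Part (a) follows from Lemma 1 and Chernoff's bound.

For (b), Lemma 2 shows that, with failure probability at most $e^{-c\lambda\ln n}$, any two regular kernels are either far or differ in at most $2\ln n$ atoms. As $y_0=o(k)$, the second relation is then an equivalence relation. Its classes are the clusters.

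Suppose that the members of a cluster disagree on more than $\ln n$ atoms in total. Adding members one at a time gives a subfamily whose disagreement set has size between $\ln n$ and $3\ln n$. Its intersection is regular by (a). Proposition 2 and Lemmas 1 and 4 bound the probability of this by $\sum_{j\ge\ln n}2\mu(2\rho^{1/20})^j\le e^{-c\lambda\ln n}$.

For (c), condition on a regular $K$ being a kernel. Then $|\operatorname{Sole}(K)|$ is binomial, with $n-|K|$ trials and success probability $|K|\sigma_0q^{|K|}/(1-q^{|K|})$. Its mean is $Q(1+O(n^{-1/30}))$, so
$$\Pr\big(\big||\operatorname{Sole}(K)|-Q\big|>Q/\ln^4n\ \big|\ K\text{ is a kernel}\big)\le e^{-Q/\ln^9n}. \tag{10}$$
Given two far kernels $K,K'$, each atom of $K'$ starts an arc of $\operatorname{Sole}(K)$ independently, with probability $O(k\sigma_0\rho)$. The mean number of such arcs is $O(\rho Q)$. Chernoff's bound and (2) complete (c).

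For (d), we require that every pairwise far family of $i\le\kappa$ kernels satisfy
$$\Big|\bigcap_lK_l\Big|\le2n(2\rho)^i+\ln^3n,\qquad\Big|\bigcap_l\operatorname{Sole}(K_l)\Big|\le Q(C\rho^2)^{i-1}+2\ln^3n, \tag{11}$$
where the second bound is required only for $i\ge2$. The first follows from Lemma 3 and Chernoff's bound. For the second, condition on the family being kernels. Each atom independently starts a common sole arc with probability at most $2\sigma_0(2\rho)^i|\bigcap K_l|$. Apply Chernoff's bound, using the first inequality and $n\sigma_0\rho^2=o(1)$. The total failure probability is at most $2\kappa(2/\rho)^\kappa2^{-\ln^3n}$.

When $m\ge\ln n/(\ln\ln n)^{1/4}$, we also require that no atom lie in $\kappa$ pairwise far kernels. By Lemma 3, this fails with probability at most $n4^\kappa/\kappa!\le e^{-cm\sqrt{\ln m}}$. Let $\mathcal G$ be the intersection of all these events.

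Now expand
$$\Lambda^{\operatorname{load}(v)}=\sum_{\mathcal I\subseteq\mathcal F}(\Lambda-1)^{|\mathcal I|}\,1\Big[v\in\bigcap\mathcal I\Big],$$
and expand $\Lambda^{\operatorname{kill}(a)}$ likewise. The subfamilies of size $i$ have total coefficient at most $(Am)^i/i!$ for a constant $A$.

For terms involving at most $\kappa$ kernels, counting $K$ and $K'$ where present, use (11). Since $m\rho\to0$, the leading terms sum to the main terms stated in (d). The additive terms contribute $n^{o(1)}$, because $\sum_{i\le\kappa}(Am)^i/i!=e^{o(m)}$.

Terms involving more than $\kappa$ kernels vanish if $m\ge\ln n/(\ln\ln n)^{1/4}$. Otherwise their total coefficient is at most $e^{Am}=n^{o(1)}$. In that case, apply (11) to $\kappa$ of the kernels and use $e^{Am}(C\rho)^{\kappa-2}\to0$. The same coefficient bounds give $\Lambda^{\operatorname{load}(v)}\le n^{o(1)}$. ∎

### A.3 Lemmas on concentration

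We use the orthogonal martingale expansion of random graph statistics (Janson 1994). For an arc $a$, let $\eta_a(t)=e^t1[a\notin D_t]-1$. These are independent martingales with mean zero and variance $\sigma$. For a set $H$ of arcs, put $\eta_H=\prod_{a\in H}\eta_a$.

Let $h(H)$ be the number of targets in $H$. Let $\operatorname{src}(H)$ be the number of *sources*, meaning origins that are not targets. In the next two lemmas, $\xi$ and $\delta$ are complex numbers with $|\xi|\le2\rho$.

**Lemma 5.** *Let $h\ge1$ and $0<\varsigma\le\sigma$ satisfy $(1+\varsigma)^h\le\rho^{-1/3}$. Put $u=\rho^{-1/3}n|\delta|^2$. Then*
$$\sum_{h(H)=h}|\xi|^{2h}|\delta|^{2\operatorname{src}(H)}\varsigma^{|H|}\le\rho^{h/2}e^{2u}.$$

*Proof.* Choose the targets, and then one incoming arc for each target in turn. The other arcs from any one atom have total weight at most $(1+\varsigma)^h\le\rho^{-1/3}$. A chosen arc starts at a target, a previously used source or a new source, so its choices have weight at most $\varsigma(2h+u)$. The atoms not yet used contribute at most $e^u$. The sum is thus at most
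$$\frac{n^h}{h!}\big(4\rho^{5/3}\sigma(2h+u)\big)^he^u\le(C\lambda\rho^{2/3})^he^{2u}\le\rho^{h/2}e^{2u}.\qquad∎$$

**Lemma 6.** *Suppose that $n|\delta|^2=o(1)$, $h\ge1$, $g\geq2$ is even and $gh\le0.003m$. Put $\Xi_h=\sum_{h(H)=h}\xi^h\delta^{\operatorname{src}(H)}\eta_H(t)$. For every fixed $R>1$,*
$$E|\Xi_h|^g\le R^{-gh}e^{o(m)}.$$

*Proof.* Expand the moment into tuples $(H_1,\dots,H_g)$ with union $G$. A term vanishes unless each arc of $G$ occurs at least twice. In that case each arc contributes at most $\sigma$ in absolute value.

For a vertex $v$ of $G$, let $T_v$ be the set of indices $i$ for which $v$ is a target of $H_i$. Let $T_v^*$ be the set of indices for which $v$ occurs in $H_i$. With $x=2R\rho$, give $v$ the weight $x^{|T_v|}|\delta|^{|T_v^*\setminus T_v|}$, and give each arc the weight $\sigma$. We must show that the tuples have total weight $e^{o(m)}$.

Call $v$ a *root* if $T_v=\emptyset$. Call it *simple* if it has one incoming arc in $G$ and $T_v=T_v^*$. Call all other vertices *special*. Roots have $|T_v^*|\ge2$, and the other vertices have $|T_v|\ge2$. The arc into a simple vertex $v$ belongs exactly to the $H_i$ with $i\in T_v$, and its origin $v'$ satisfies $T_v\subseteq T^*_{v'}$.

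Give each arc into a special vertex the weight $\sigma'=n^{-0.01}$, transferring the factor $\sigma/\sigma'$ to that vertex. There are at most $gh$ special vertices. All choices of arcs from one atom to them, including the sets of indices to which these arcs belong, have total weight at most
$$(1+2^g\sigma')^{gh}\le1+\varepsilon_n,\qquad\varepsilon_n=n^{-0.007}.$$
Over the at most $gh$ non-roots, these factors multiply to at most $2$.

Remove the arcs into special vertices. Each remaining component consists of trees of simple vertices, hanging from a root, a special vertex, or a cycle of simple vertices. The total weight is at most twice the exponential of the total weight of all possible components.

Put $b=n\sigma x^2=O(1/m)$ and $\Theta=e^{bg}=O(1)$, and note that $gx=o(1)$. Let $F(j)$ be the total weight of the forests hanging from a vertex with $|T^*|=j$. Induction on depth gives $F(j)\le e^{bj^2}\le\Theta^j$. Indeed, the next depth has weight at most
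$$\exp\Big(n\sigma\sum_{i=2}^j\binom jix^ie^{bi^2}\Big)\le\exp\big((\tfrac12+o(1))bj^2\big).$$

On a cycle, $T_v$ is constant and the length is at least two. Components with a cycle therefore have total weight at most
$$\sum_{j\ge2}\binom gj\sum_{l\ge2}\big(n\sigma(x\Theta)^j\big)^l=O(g^2b^2)=O(1).$$
A root is not isolated in $G$. Components with a root therefore have total weight at most
$$n\sum_{j\ge2}\binom gj|\delta|^j\big((1+\varepsilon_n)F(j)-1\big)=O\big(n|\delta|^2g^2(b+\varepsilon_n)+n|\delta|^3g^3\big)=o(m).$$
A special vertex has at least two incoming arcs or has $T_v^*\ne T_v$. Components with a special vertex therefore have total weight at most
$$n3^g(x\Theta)^2\,\frac\sigma{\sigma'}\max\Big(\frac\sigma{\sigma'},\Theta|\delta|\Big)=O(3^gn^{-0.08})=o(1).$$
The three bounds sum to $o(m)$. ∎

*Proof of Proposition 4.* Put $t^+=t+L/k^2$, $q_+=e^{-t^+}$ and $\sigma_+=e^{t^+}-1$. Let $N^+$ count the regular kernels at time $t^+$, keeping the same regular sizes. This time change shifts $nq^\ell$ by only $O(L)$ for regular $\ell$. The proof of (2) thus also gives $EN^+\sim\mu$ and $E(N^+)^2=O(\rho^{-2})$.

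For $j\le2L$, a member of $\mathcal M_j$ is a kernel at time $t^+$ with conditional probability $(1+o(1))e^{-L}(L/k)^j$. Given that a regular set is a kernel at time $t^+$, its number of defects at time $t$ is binomial with mean $(1+o(1))L$. Hence
$$E[N^+\mid D_t]=(1+o(1))Y+Y',\qquad Y'\ge0,\qquad EY'\le C\mu e^{-cL}.$$
This bounds $EY^2$, and $EY'$ is negligible. It remains to show that $Z=E[N^+\mid D_t]/EN^+$ is within any fixed distance of $1$, apart from negligible probability.

Let $K$ be a regular set of size $\ell$, and put $\beta=q_+^\ell/(1-q_+^\ell)$. Define $\chi_v=1$ on $K$ and $\chi_v=-\beta$ elsewhere. The indicator that $K$ is a kernel at time $t^+$, divided by its expectation, equals
$$\prod_v\Big(1+\chi_v\Big(\prod_{b\in K\setminus\{v\}}\big(1+\eta_{(v,b)}(t^+)\big)-1\Big)\Big).$$
The coefficient of $\eta_H$ is zero unless all targets of $H$ lie in $K$. Otherwise it is the product of $\chi_v$ over the sources of $H$.

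To average over $K$, choose atoms independently with probability $r=\ell/n$, and impose $|K|=\ell$ by Fourier inversion. For $\phi\in[-\pi,\pi]$, put
$$\Gamma=1-r+re^{\mathrm i\phi},\qquad\xi=\frac{re^{\mathrm i\phi}}\Gamma,\qquad\delta=\frac{re^{\mathrm i\phi}-\beta(1-r)}\Gamma.$$
The averaged coefficient is
$$\frac1{2\pi\Pr(\operatorname{Bin}(n,r)=\ell)}\int_{-\pi}^{\pi} e^{-\mathrm i\ell\phi}\,\Gamma^n\,\xi^{h(H)}\delta^{\operatorname{src}(H)}\,d\phi.$$
Averaging also over $\ell$ and using the martingale property gives
$$Z=1+\sum_{H\ne\emptyset}\hat Z_H\,\eta_H(t),\qquad\hat Z_H=\int\xi^{h(H)}\delta^{\operatorname{src}(H)}\,d\nu.$$
Here $\nu$ is a complex measure on pairs $(\ell,\phi)$, and the $\phi$-marginal of $|\nu|$ has density at most $C\sqrt k\,e^{-ck\phi^2}$. Since $|r-q_+^\ell|=O(\lambda w/n)$,
$$|\xi|\le2\rho,\qquad n|\delta|^2\le C\rho\,(k\phi^2+m\sqrt\lambda).$$
Thus $u=o(k\phi^2+m)$ in Lemma 5. By Minkowski's inequality, whenever that lemma applies,
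$$\sum_{h(H)=h}\hat Z_H^2\,\varsigma^{|H|}\le\rho^{h/2}e^{o(m)}. \tag{12}$$
We split the expansion of $Z-1$ into four parts.

*Terms with $m/1000<h(H)\le k/4$.* By (12) with $\varsigma=\sigma$, their total variance is negligible.

*Terms with $h(H)>k/4$ and $|H|\le\lambda k/20$.* The coefficients vanish for $h(H)>k+w$, so (12) applies with $\varsigma=\sigma/4$. The variance is at most $4^{\lambda k/20}\rho^{k/8}e^{o(m)}$, which is negligible.

*Terms with $h(H)>k/4$ and $|H|>\lambda k/20$.* Parseval's identity at time $t^+$ gives $\sum_H\hat Z_H^2\sigma_+^{|H|}=O(\lambda^2)$. Also $\sigma/\sigma_+\le t/t^+=(1+L/(\lambda k))^{-1}$. The variance is therefore $O(\lambda^2e^{-L/21})$, which is negligible.

*Terms with $1\le h(H)\le m/1000$.* By Lemma 5, the part of the integral with $k\phi^2>m\sqrt\lambda$ has negligible $L^2$ norm. On the remaining part, $n|\delta|^2=o(1)$. For each $h$, choose an even $g$ with $0.001m\le gh\le0.003m$. By Lemma 6 and Minkowski's inequality, the contribution of this $h$ has $L^g$ norm at most $(C/R)^h$, where $C$ does not depend on $R$. It exceeds $R^{-h/2}$ in absolute value with probability at most $(C/\sqrt R)^{m/1000}$. These thresholds sum to at most $2/\sqrt R$, and $R$ can be arbitrarily large.

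Chebyshev's inequality handles the three parts with negligible variance and the discarded part of the integral. This completes the proof. ∎
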